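# A Short Proof that Assignment under Diversity Quotas is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Assignment with Type Constraints, agents are divided into types and items into blocks. The goal is a matching of maximum total utility that respects a cap for each type-block pair. Benabbou, Chakraborty, Ho, Sliwinski and Zick proved that the decision version is NP-complete, by a weighted reduction from Bounded Color Matching. We give a short proof whose only external ingredient is the NP-hardness of satisfiability. It shows that the problem is hard even with two types, two items per block, all caps equal to one, and utilities in $\{0,1\}$. We also recover their $\frac12$-approximation guarantee without Bounded Color Matching, by running a known greedy auction algorithm with one network flow computation per type.

## 1 Introduction

Suppose that a housing authority knows how much each applicant values each flat, and wants to maximize the total value of its allocation. This is a maximum-weight bipartite matching problem, and it can be solved efficiently. Now suppose that, as in Singapore, each ethnic group may occupy only a limited number of flats in each building. Benabbou et al. [2020] formalized the resulting problem as *Assignment with Type Constraints* (AssignTC). Their main complexity theorem states that it is NP-complete.

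The cause of this hardness is visible in a building with two flats and room for one household from each group. A household that moves in excludes everyone from its own flat, and it also excludes its own group from the other flat. The second effect can push a household into the next building, so that a single choice travels around a ring of buildings. Such a ring stores a truth value, and households from a second group can read that value through the first effect. This is the whole of our reduction.

### 1.1 Our Contributions

We prove that AssignTC is NP-complete by a direct reduction from satisfiability (Section 3).

The original proof rests on the hardness of Bounded Color Matching, which needs a reduction of its own. It then turns edges into agents and adds padding items according to vertex degrees. A large utility forces the padding to be used, and welfare is tallied in both directions. The proof below has no intermediate problem, no padding and no welfare calculation: it asks only whether every agent can receive an item she approves of.

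The proof covers the full theorem, and its hard instances are very restricted (Theorem 3.1). The original construction also shows hardness with two blocks, one of them unconstrained, and we recover this too (Corollary 3.3).

Benabbou et al. use Bounded Color Matching a second time, to obtain a $\frac12$-approximation, and they ask for a natural algorithm that avoids it. We give one in Section 3.1, which the hardness proof does not depend on. We do not revisit their results on uniform utilities or on the price of diversity.

### 1.2 Related work

The closest work is that of Benabbou et al. [2020], to whom the model, the NP-completeness theorem and the $\frac12$ guarantee are due. For the last of these, they invoke an algorithm of Stamoulis [2014].

The hardness of bipartite matching under side constraints is much older. Itai et al. [1978] establish it for caps on prescribed sets of edges. The timetable problem of Even et al. [1976] can be read as a special case of AssignTC, with teachers as types, classes as blocks, and their available hours as agents and items. As we recall it, the NP-complete problem of Plaisted and Zaks [1980] is also a special case, with unit caps; we were unable to consult that text and compare its construction with ours. Quoting such results would leave the work inside their reductions, so we use none of them.

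The devices in our reduction are classical. A ring with two states represents a variable in the textbook proof for three-dimensional matching [Garey and Johnson 1979], and Tovey [1984] links the copies of a variable by a cycle of implications. Caracciolo et al. [2006] and Puleo [2015] use similar variable gadgets for other constrained matching problems. Our contribution is to notice that a quota on a two-item block enforces one such implication by itself, so that the rings and one agent per clause suffice.

Another line of research combines diversity with stability rather than welfare maximization [Aziz et al. 2019; Chen et al. 2020; Böhm et al. 2026]. In particular, Aziz et al. prove hardness for a stability question with two types and schools of capacity at most two.

Finally, the algorithm and analysis in Section 3.1 are those of Dobzinski et al. [2010] for combinatorial auctions with XOS bidders. We add only the observation that a type can act as a bidder whose demand is computed by network flow.

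## 2 Preliminaries

**Definition 2.1 (AssignTC).** An instance consists of:

1. a set $N$ of $n$ agents, divided into disjoint *types* $N_1,\dots,N_k$;
2. a set $M$ of $m$ items, divided into disjoint *blocks* $M_1,\dots,M_l$;
3. a nonnegative utility $u(i,j)$ for every $(i,j)\in N\times M$;
4. a nonnegative integer *capacity* $\lambda_{pq}$ for every type $N_p$ and block $M_q$.

An *assignment* is a set $X\subseteq N\times M$, and agent $i$ *holds* item $j$ if $(i,j)\in X$. The assignment is *feasible* if no agent or item occurs in two of its pairs, and
$$|X\cap(N_p\times M_q)|\le\lambda_{pq}\qquad\text{for all } p,q.$$
Its *welfare* is $u(X)=\sum_{(i,j)\in X}u(i,j)$.

The optimization problem is to find a feasible assignment of maximum welfare. In the decision problem we are also given $U>0$, and must determine whether some feasible $X$ has $u(X)\ge U$. As usual, input numbers are rational and written in binary. When utilities lie in $\{0,1\}$, we say that $i$ *approves* $j$ if $u(i,j)=1$.

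Our hardness proof uses one known fact: it is NP-hard to decide whether a Boolean formula in conjunctive normal form is satisfiable [Cook 1971].

## 3 The Complexity of Assignment under Type-Block Quotas

**Theorem 3.1.** *The decision version of AssignTC is NP-complete. It remains so when there are two types, every block has two items, every capacity is $1$, and all utilities lie in $\{0,1\}$.*

*Proof.* The feasibility and welfare of an assignment can be checked in polynomial time, so the problem is in NP.

Take a formula with clauses $C_0,\dots,C_{r-1}$, where $r\ge1$, and read all indices $t$ modulo $r$. Build the following instance.

- For each variable $v$ and index $t$, there is a block $B_{v,t}$ with two items, $(v,t)$ and $(\neg v,t)$. We call $(\ell,t)$ a *copy* of the literal $\ell$.
- For each index $t$, there is a *clause agent* $c_t$, who approves exactly the items $(\ell,t)$ with $\ell\in C_t$.
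- For each variable $v$ and index $t$, there is a *variable agent* $a_{v,t}$, who approves exactly $(v,t)$ and $(\neg v,t+1)$.

The clause agents form one type and the variable agents form the other. All capacities are $1$, and $U$ is the number of agents. The construction takes polynomial time, and the instance asks whether some feasible assignment gives every agent an approved item.

Suppose that the formula has a satisfying truth assignment. Give each clause agent an approved copy of a true literal, and each variable agent her approved copy of a false literal. Agents of different types then hold different items. Agents of the same type are in different blocks: the clause agents use different indices, and for each $v$, agent $a_{v,t}$ is either in $B_{v,t}$ for all $t$ or in $B_{v,t+1}$ for all $t$. Hence the assignment is feasible.

Conversely, suppose that a feasible assignment gives every agent an approved item, and fix a variable $v$. If some $a_{v,t}$ holds $(\neg v,t+1)$, then the capacity of $B_{v,t+1}$ bars $a_{v,t+1}$ from $(v,t+1)$, so she holds $(\neg v,t+2)$. Continuing around the ring, we find that variable agents hold all copies of $\neg v$. Otherwise every $a_{v,t}$ holds $(v,t)$, and variable agents hold all copies of $v$. Set $v$ true in the first case and false in the second. Now every copy of a false literal is held by a variable agent. So the item held by $c_t$ is a copy of a true literal of $C_t$, and every clause is satisfied. ∎

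**Example 3.2.** For the formula $(v\vee w)\wedge(\neg v\vee w)\wedge(\neg v\vee\neg w)$, the table lists the items that each agent approves. The boxed items form the assignment obtained by making $v$ false and $w$ true.

| Agent | $t=0$ | $t=1$ | $t=2$ |
|---|---|---|---|
| $c_t$ | $(v,0),\ \boxed{(w,0)}$ | $\boxed{(\neg v,1)},\ (w,1)$ | $\boxed{(\neg v,2)},\ (\neg w,2)$ |
| $a_{v,t}$ | $\boxed{(v,0)},\ (\neg v,1)$ | $\boxed{(v,1)},\ (\neg v,2)$ | $\boxed{(v,2)},\ (\neg v,0)$ |
| $a_{w,t}$ | $(w,0),\ \boxed{(\neg w,1)}$ | $(w,1),\ \boxed{(\neg w,2)}$ | $(w,2),\ \boxed{(\neg w,0)}$ |

The instances of Benabbou et al. have two blocks rather than two types. Hardness in that form follows by symmetry.

**Corollary 3.3.** *The decision version of AssignTC is NP-complete with two blocks, two agents per type, unit capacities, and utilities in $\{0,1\}$. The same holds if the capacities are imposed in only one of the two blocks.*

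*Proof.* In the instance above, exchange agents with items and types with blocks, and transpose $u$ and $\lambda$. This preserves feasibility and welfare, which gives the first statement. The converse direction of the proof never used the capacities of the clause type, so they may be dropped. After the exchange, that type becomes an unconstrained block. ∎

### 3.1 A Greedy Constant-Factor Approximation

We next show that one type can be handled exactly, and that handling the types in turn loses at most half of the welfare. We use a standard result: in a directed graph with nonnegative integer arc capacities and rational arc costs of either sign, an integral minimum-cost circulation can be found in polynomial time [Tardos 1985].

**Lemma 3.4.** *Given a type $N_p$ and rational weights $w(i,j)$ of either sign, a feasible assignment $Y\subseteq N_p\times M$ of maximum total weight can be found in polynomial time.*

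*Proof.* Take a node $s$, and a node for each agent of $N_p$, each item and each block. Add arcs of capacity $1$ from $s$ to each agent, from each agent to each item, and from each item to its block. Add an arc of capacity $\lambda_{pq}$ from each block $M_q$ to $s$. The arc from agent $i$ to item $j$ costs $-w(i,j)$, and all other arcs cost $0$.

The agent-item arcs used by an integral circulation form a feasible assignment. Conversely, a feasible $Y$ gives a circulation: for each $(i,j)\in Y$, send one unit from $s$ through $i$, $j$ and the block of $j$, and back to $s$. In both directions the cost is the negative of the weight, so an integral minimum-cost circulation gives the required assignment. ∎

**Theorem 3.5.** *For every instance of AssignTC, a feasible assignment with at least half of the maximum feasible welfare can be found in polynomial time, using $k$ circulation computations.*

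*Proof.* We maintain an assignment $X$, initially empty. The *price* $\pi_j$ of item $j$ is its current holder's utility for it, or $0$ if it has no holder. Thus $u(X)=\sum_j\pi_j$ at all times. For $p=1,\dots,k$, do the following.

1. By Lemma 3.4, find a feasible $Y_p\subseteq N_p\times M$ that maximizes $\sum_{(i,j)\in Y_p}(u(i,j)-\pi_j)$. Call the maximum $\Delta_p$.
2. Take the items of $Y_p$ away from their current holders, and add $Y_p$ to $X$.

The assignment stays feasible, because no item has two holders and the pairs of each type $N_p$ form a subset of $Y_p$. Round $p$ increases the welfare by exactly $\Delta_p$. Prices never fall, since a pair with $u(i,j)<\pi_j$ could be deleted from $Y_p$ to increase the sum.

Let $X$ and $\bar\pi$ be the final assignment and prices, and let $Z$ be any feasible assignment. The set $Z_p=Z\cap(N_p\times M)$ was a candidate in round $p$, when prices were at most $\bar\pi$. Therefore
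$$u(X)=\sum_{p=1}^k\Delta_p\ \ge\ \sum_{p=1}^k\sum_{(i,j)\in Z_p}\bigl(u(i,j)-\bar\pi_j\bigr)\ \ge\ u(Z)-\sum_{j\in M}\bar\pi_j\ =\ u(Z)-u(X).$$
The second inequality holds because prices are nonnegative and $Z$ uses each item at most once. Hence $u(X)\ge\frac12u(Z)$. ∎

## 4 Discussion and Future Work

Unless P = NP, neither the number of types nor the block size in Theorem 3.1 can be lowered. With one type, Lemma 3.4 solves the problem exactly. With one item per block, each capacity is either vacuous or forbids certain agent-item pairs, which leaves an ordinary weighted bipartite matching problem.

Our hard instances have many blocks or, after the exchange in Corollary 3.3, many types. They do not address the case in which both numbers are fixed. We also make no claim that the ratio $\frac12$ is the best achievable in polynomial time.
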